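# Fixed points of hybrid and nonspreading multivalued mappings: a counterexample in Hilbert space and two existence theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a hybrid multivalued self-mapping of the closed unit ball of an infinite-dimensional Hilbert space that has closed values and no fixed point. The construction works for the $k$-hybrid inequality with any $0<k\le 1/2$, where $k=0$, $1/2$ and $1$ give the nonexpansive, hybrid and nonspreading mappings. We also prove two existence theorems for self-mappings of a nonempty bounded closed convex set. In a Hilbert space, every $k$-hybrid mapping with compact convex values and $0\le k\le1$ has a fixed point. In a uniformly convex Banach space, every nonspreading mapping with closed values has a fixed point. Neither theorem assumes continuity or an endpoint condition.

**Keywords** Hybrid multivalued mapping · Nonspreading mapping · Fixed point property · Hausdorff metric · Demiclosedness

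**Mathematics Subject Classification** 47H04 · 47H09 · 47H10

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ or, more generally, of a real Banach space. We write $CB(C)$ for the nonempty closed bounded subsets of $C$ and $KC(C)$ for the nonempty compact convex ones. The Hausdorff metric is
$$\mathcal H(A,B)=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}.$$
The fixed point set of $T:C\to CB(C)$ is $F(T)=\{x:x\in Tx\}$. An *orbit* of $T$ is a sequence with $x_{n+1}\in Tx_n$.

For $k\in[0,1]$, we call $T$ *$k$-hybrid* if
$$(1+k)\,\mathcal H(Tx,Ty)^2\le(1-k)\|x-y\|^2+k\,d(y,Tx)^2+k\,d(x,Ty)^2 \tag{1.1}$$
for all $x,y\in C$. The case $k=0$ is nonexpansiveness. The case $k=1/2$ reads
$$3\mathcal H(Tx,Ty)^2\le\|x-y\|^2+d(y,Tx)^2+d(x,Ty)^2$$
and defines the *hybrid* multivalued mappings of Cholamjiak and Cholamjiak (2016). For $k=1$ we call $T$ *nonspreading*; this Hausdorff version was studied by Suantai et al. (2016).

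For single-valued self-mappings of a bounded closed convex subset of $H$, existence of fixed points is well understood. Kohsaka and Takahashi (2008) treated nonspreading mappings, Takahashi (2010) hybrid mappings, and Aoyama et al. (2010) the whole family (1.1). Aoyama and Kohsaka (2011) extended the theorem to uniformly convex spaces. For multivalued nonexpansive mappings, fixed point theorems with compact values go back to Markin (1968), Lami Dozo (1973) and Lim (1974).

In 2018, Cholamjiak, Pholasa and Suantai proposed inertial methods for finding a common solution of a monotone inclusion and a multivalued fixed point problem. For hybrid mappings, they proved weak convergence with compact values and strong convergence with closed bounded values. Their theorems assume that a solution exists. They also assume Condition (A), which amounts to $Tp=\{p\}$ for every $p\in F(T)$.

This raises a prior question: *does a hybrid multivalued self-mapping of a bounded closed convex set have a fixed point?* To our knowledge, the existence results of Cholamjiak and Cholamjiak (2016) and Suantai et al. (2016) require compact values and an additional hypothesis on Banach limits along an orbit. The classical arguments do not carry over. Inequality (1.1) with $k>0$ does not imply continuity, so the contraction principle of Nadler (1969) is not available to produce approximate fixed points. The single-valued proofs compare a whole orbit with the one point $Ty$, whereas different terms of a multivalued orbit may be near different points of $Ty$.

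We show that the answer is negative, and we give two settings in which it is positive. In all three results, $C$ is bounded, closed and convex.

1. For $0<k\le1/2$ and $C$ the unit ball of an infinite-dimensional Hilbert space, some $k$-hybrid $T:C\to CB(C)$ has no fixed point (Theorem 3.3).
2. For $0\le k\le 1$ and $C$ in a Hilbert space, every $k$-hybrid $T:C\to KC(C)$ has a fixed point (Theorem 3.4).
3. For $C$ in a uniformly convex Banach space, every nonspreading $T:C\to CB(C)$ has a fixed point (Theorem 3.6).

Thus hybrid and nonspreading mappings, which share one existence theory in the single-valued case, behave differently when the values are closed sets.

Some of the tools are borrowed. The proof of Theorem 3.4 combines partition-of-unity approximation, as in Cellina (1969), with minimization of a convex function built from generalized limits, as in the single-valued papers above. Lemma 3.5(1) has single-valued predecessors in Bae (1984), Amini-Harandi et al. (2018) and Kohsaka (2018). Reading such a recursion as a random walk is in the spirit of Baillon and Bruck (1996).

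## 2 Preliminaries and lemmas

We use the inequality $d(x,A)\le d(x,B)+\mathcal H(A,B)$ and the completeness of $(CB(C),\mathcal H)$. The metric projection onto a closed convex set $\Delta\subset H$ is denoted by $P_\Delta$. For $t\in\mathbb R$, put $t_+=\max\{t,0\}$ and
$$[t]=d(t,2\mathbb Z)\in[0,1].$$
The function $[\cdot]$ is even, subadditive and 1-Lipschitz. The symbol $\equiv$ means congruence modulo 2.

**Lemma 2.1** (Xu 1991) *Let $B$ be a ball centered at $0$ in a uniformly convex Banach space. There is a continuous strictly increasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$ such that*
$$\Big\|\frac{a+b}2\Big\|^2\le\frac{\|a\|^2+\|b\|^2}2-\gamma(\|a-b\|)\qquad(a,b\in B).$$

For $t_1,t_2,t_3\ge0$, define
$$N(t_1,t_2,t_3)=\Big(\frac{(1-k)t_1^2+kt_2^2+kt_3^2}{1+k}\Big)^{1/2}.$$
Then (1.1) says that $\mathcal H(Tx,Ty)\le N(\|x-y\|,d(y,Tx),d(x,Ty))$.

**Lemma 2.2** *Let $0<k\le1/2$ and $M=\sqrt{6/k}$.*

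(1) *$N$ is nondecreasing in each variable. Lowering each variable by at most $\sigma$ lowers $N$ by at most $\sigma$.*

(2) *If some $t_i\ge M$, then $N(t_1,t_2,t_3)\ge2$.*

(3) *If $g,\lambda\in[0,1]$, $t_1\ge g$ and $t_1^2+t_2^2+t_3^2\ge3g^2+\lambda$, then $N(t_1,t_2,t_3)\ge g+k\lambda/4$.*

(4) *$(g+A)^2+(g-A)_+^2\ge2g^2+A^2$ for all $g,A\ge0$.*

*Proof* Part (1) holds because $N$ is a weighted Euclidean norm with $N(1,1,1)=1$. Part (2) follows from $1-k\ge k$ and $kM^2/(1+k)\ge4$. For (3),
$$(1+k)N^2=(1-2k)t_1^2+k(t_1^2+t_2^2+t_3^2)\ge(1+k)g^2+k\lambda,$$
so $N^2\ge g^2+2k\lambda/3\ge(g+k\lambda/4)^2$. In (4), the left side equals $2g^2+2A^2$ if $A\le g$, and is at least $3g^2+A^2$ otherwise. □

## 3 Main results

The counterexample lives near an infinite binary tree. When $x$ is close to the two edges leaving a vertex, $Tx$ contains a row of equally spaced points on those edges. The row slides with $x$, and one of its points always stays slightly ahead of $x$. At the ends of the edges, a much finer row on the next pair of edges takes over. The first lemma below describes the sliding, and the second constructs the tree.

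Put $t_0=35/36$, $\omega_0=1/36$ and $\omega_{j+1}=\omega_j^2/9$. Define $\omega:[0,\infty)\to(0,1]$ by $\omega(t)=1-t$ on $[0,t_0]$, by $\omega(t_0+j/4)=\omega_j$, and by linear interpolation in between. Then $\omega$ is decreasing and 1-Lipschitz, and
$$\omega(t+1/2)\le\omega(t)^2/9\qquad(t\ge t_0). \tag{3.1}$$

For an odd integer $L\ge3$, define $\varphi=\varphi_L$ on $[-L,L]$ by
$$\varphi(t)=\min\{t+\omega(t),L\},\qquad\varphi(-t)=2-\varphi(t)\qquad(0\le t\le L).$$
The function $\varphi$ is nondecreasing and 1-Lipschitz, and it equals $1$ on $[-t_0,t_0]$. The function $\varphi(t)-t$ is nonincreasing with values in $[0,2]$. Let $\varepsilon=\varepsilon(L)\in(0,1)$ be the solution of $\omega(L-\varepsilon)=\varepsilon$. Then $\varphi=L$ on $[L-\varepsilon,L]$, and $\omega\ge\varepsilon$ on $[0,L-\varepsilon]$.

**Lemma 3.1** *Let $0<k\le1/2$, $|s|\le L-\varepsilon$, $|\tau|\le L$ and $g=[\varphi(s)-\varphi(\tau)]$. Then*
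$$N\big(|s-\tau|,\,[\tau-\varphi(s)],\,[s-\varphi(\tau)]\big)\ge g+\frac{k\,\omega(|s|)^2}{36}.$$

*Proof* Put $r(t)=[\varphi(t)-t]=\min\{\omega(|t|),L-|t|\}$, so that $r(s)=\omega(|s|)$. Since $|s-\tau|\ge g$, Lemma 2.2(3) reduces the claim to
$$Q:=(s-\tau)^2+[\tau-\varphi(s)]^2+[s-\varphi(\tau)]^2\ge3g^2+\tfrac19\max\{r(s),r(\tau)\}^2. \tag{3.2}$$
We prove (3.2) for all $s,\tau\in[-L,L]$. It is unchanged by exchanging $s$ and $\tau$, or by negating both. So we may assume $|s|\le\tau$, and then the maximum is $r(s)$.

Write $A=\varphi(s)-s$, $B=\varphi(\tau)-\tau$ and $h=\varphi(\tau)-\varphi(s)$. Then $0\le B\le A\le2$, $r(s)\le A$, $g\le h$ and
$$Q=(h+A-B)^2+[h-B]^2+[h+A]^2.$$
If $\tau\le t_0$, then $h=0$ and $Q\ge[A]^2=r(s)^2$. Assume now that $\tau>t_0$, so that $B\le1/36$. If $h\le1/2$ and $A\le1/2$, then
$$Q=3h^2+4h(A-B)+(A-B)^2+A^2+B^2\ge3g^2+A^2.$$

In the remaining cases $B\le A^2/9$. This is clear if $A>1/2$. If $A\le1/2$ and $h>1/2$, then $s>0$ and $\varphi(s)<L$, so $A=\omega(s)$. The point $s'=\max\{s,t_0\}$ satisfies $\varphi(s')=\varphi(s)$. Hence $\tau-s'\ge h>1/2$, and (3.1) gives $B\le\omega(s')^2/9\le A^2/9$. By Lemma 2.2(4), we conclude that
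$$\begin{aligned}Q&\ge(g+A-B)^2+(g-B)_+^2+(g-A)_+^2\\&\ge3g^2+A^2-2B(g+A)-2gB\\&\ge3g^2+A^2-8B\ \ge\ 3g^2+A^2/9.\end{aligned}$$
□

Suppose that $H$ is infinite-dimensional. Choose an orthonormal family $\{e_v\}$ indexed by the finite words $v$ in the letters $+$ and $-$. The words $v+$ and $v-$ are the *children* of $v$. Two words are *adjacent* if one is a child of the other.

**Lemma 3.2** *Let $R\ge4$. There are points $q_v\perp e_v$ with $\|q_v\|\le R$, and unit vectors $a_{v\pm}$ with $q_{v\pm}=q_v+a_{v\pm}$, such that the following statements hold. Here $V_v$ is the union of the segments from $q_v$ to $q_{v+}$ and to $q_{v-}$.*

(1) *$\|a_{v\pm}\mp e_v\|\le2/R$, $\ \pm\langle a_{v\pm},e_v\rangle>3/4$ and $\langle a_{v+},a_{v-}\rangle\le0$.*

(2) *Every $\xi\in V_{v\pm}$ satisfies $\langle\xi-q_v,a_{v\pm}\rangle=1$ and $\pm\langle\xi,e_v\rangle\ge1/2$.*

(3) *If $v\ne w$ are not adjacent, then $V_v$ and $V_w$ are at distance at least $1/2$.*

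*Proof* Start with $q_\emptyset=a_\emptyset=0$, and define
$$b_v=R^{-2}\big(q_v-\langle q_v,a_v\rangle a_v\big),\qquad a_{v\pm}=\pm\sqrt{1-\|b_v\|^2}\;e_v-b_v,\qquad q_{v\pm}=q_v+a_{v\pm}.$$
The vectors $q_v,a_v,b_v$ lie in the span of the $e_\sigma$ with $\sigma$ a proper initial segment of $v$. Hence $a_{v\pm}$ is a unit vector orthogonal to $a_v$.

We check inductively that $\|q_v\|\le R$ and $0\le\langle q_v,a_v\rangle\le1$. Put $\theta=\|q_v\|^2-\langle q_v,a_v\rangle^2\in[0,R^2]$. Then $\|b_v\|\le1/R$, so the definition makes sense. Moreover, $\langle q_{v\pm},a_{v\pm}\rangle=1-\theta/R^2\in[0,1]$ and
$$\|q_{v\pm}\|^2=\|q_v\|^2+1-2\theta/R^2\le(1-2/R^2)\|q_v\|^2+1+2/R^2\le R^2.$$

Part (1) follows from $\|b_v\|\le1/R$. The two edges of $V_{v\pm}$ are orthogonal to $a_{v\pm}$, and their directions have $e_v$-component of modulus at most $1/R$. This gives (2).

For (3), assume that $w$ is at least as long as $v$, and let $\sigma\neq v$ be the parent of $w$. If $\sigma$ is not an initial segment of $v$, then $V_v\perp e_\sigma$. Otherwise $v$ is the other child of $\sigma$. In both cases, (2) shows that the $e_\sigma$-coordinate separates $V_v$ from $V_w$ by at least $1/2$. □

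**Theorem 3.3** *Let $H$ be an infinite-dimensional real Hilbert space with closed unit ball $B_H$, and let $0<k\le1/2$. There is a $k$-hybrid mapping $T:H\to CB(B_H)$ with $F(T)=\emptyset$. In particular, there is a hybrid mapping $B_H\to CB(B_H)$ without fixed points.*

*Proof* Since (1.1) is invariant under rescaling, it suffices to construct $T$ with values in some fixed ball. The proof has five steps.

**Step 1** *Constants and notation.* Let $M=\sqrt{6/k}$. Choose $R\ge4$ with
$$56M/R\le k\,\omega(12M)^2/72, \tag{3.3}$$
and take the tree of Lemma 3.2. Choose odd integers $L_0\ge100M$, $L_1,L_2,\dots$ successively so that
$$\kappa_n:=L_n/L_{n+1}\le\frac{k\,\varepsilon(L_n)^2}{360M}. \tag{3.4}$$
When a word $v$ of length $n$ is under consideration, we write
$$L=L_n,\qquad\varepsilon=\varepsilon(L_n),\qquad\kappa=\kappa_n,\qquad\varphi=\varphi_{L_n},\qquad|\xi|=L\|\xi\|.$$

Parametrize $V_v$ by $\Gamma_v(\pm t)=q_v+(t/L)a_{v\pm}$ for $0\le t\le L$. For $x\in H$, put
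$$\rho_v(x)=L\,d(x,V_v),\qquad u_v(x)=\begin{cases}L\langle x-q_v,a_{v+}\rangle&\text{if }\langle x,e_v\rangle\ge0,\\-L\langle x-q_v,a_{v-}\rangle&\text{otherwise.}\end{cases}$$
Thus $u_v(\Gamma_v(t))=t$. Define
$$W_v=\{\Gamma_v(j):j\text{ odd},\ |j|<L\},\qquad W=\bigcup_vW_v,$$
$$U_v=\{x\in H:\rho_v(x)\le4M,\ |u_v(x)|\le L-\varepsilon\}.$$
Note that $W_v\subset U_v$. By Lemma 3.2(3), the set $W$ is locally finite and hence closed.

The sets $U_v$ are pairwise disjoint. For nonadjacent words, this follows from Lemma 3.2(3) and $4M/L_0\le1/25$. If $x\in U_{v\pm}$, then Lemma 3.2(2) and (3.4) give $|u_v(x)|\ge L-4M\kappa>L-\varepsilon$, so $x\notin U_v$.

Lemma 3.2(1) and (2) also show that $W_v$ is at distance at least $2/L$ from $V_{v\pm}$. Applying this to the parent of $v$, if there is one, and using Lemma 3.2(3) and (3.4), we obtain
$$\rho_v(\xi)>6M\qquad\text{for }\xi\in W\setminus(W_v\cup W_{v+}\cup W_{v-}). \tag{3.5}$$

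**Step 2** *Definition of $T$.* For $p\in\mathbb R$, obtain $S_v(p)$ from $W$ by two replacements:

- replace $W_v$ by the *row points* $\Gamma_v(t)$, where $t\equiv p$ and $|t|<L$;
- replace each $W_{v\pm}$ by the *end points* $W_{v\pm}+([p-1]/L)\,a_{v\pm}$.

The set $S_v(p)$ is closed, lies in the ball of radius $R+1$, and depends only on $p$ modulo 2. Also $S_v(1)=W$. By Lemma 3.2(2),
$$u_v(\xi)\equiv p\ \text{ at row points},\qquad u_v(\xi)=\pm(L+[p-1])\ \text{ at end points}, \tag{3.6}$$
where the sign is that of $\langle\xi,e_v\rangle$.

We claim that
$$L\,\mathcal H(S_v(p),S_v(p'))\le[p-p']+\kappa. \tag{3.7}$$
We may take $p'=p+h$ with $|h|=[p-p']$. In the norm $|\cdot|$, each end point moves by at most $|h|$. A row point $\Gamma_v(t)$ is within $|h|$ of the row point $\Gamma_v(t+h)$ if $|t+h|<L$.

If $t+h\ge L$, then $t>0$ and $[p'-1]=t+h-L$. Since $W_{v+}$ has a point at distance $\kappa$ from $q_{v+}$, the set $S_v(p')$ has an end point within $\kappa$ of $q_v+((t+h)/L)a_{v+}$. The latter point is at distance $h$ from $\Gamma_v(t)$. The case $t+h\le-L$ is symmetric. Exchanging $p$ and $p'$ completes the proof of (3.7).

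Put $p_v(x)=1$ for $x\notin U_v$. For $x\in U_v$ and $u=u_v(x)$, put
$$p_v(x)=\begin{cases}\varphi(u)&\text{if }|u|<L-2M,\\ \operatorname{sgn}(u)\max\{\varphi(|u|),\ L-4M+\rho_v(x)\}&\text{if }|u|\ge L-2M.\end{cases}$$
Finally, define
$$Tx=\begin{cases}S_v(p_v(x))&\text{if }x\in U_v,\\W&\text{if }x\notin\bigcup_vU_v.\end{cases}$$

We record two consequences, valid whether or not $x\in U_v$. They follow from the definition, since $\varphi=L\equiv1$ on $[L-\varepsilon,L]$ and $\varphi(-u)\equiv-\varphi(u)$. First,
$$p_v(x)\equiv\varphi(u_v(x))\qquad\text{if }\rho_v(x)\le2M\text{ and }|u_v(x)|\le L. \tag{3.8}$$
Second, if $L-2M\le u_v(x)\le L$, then
$$p_v(x)\equiv L-m(x),\qquad m(x):=\min\{L-\varphi(u_v(x)),\ (4M-\rho_v(x))_+\}. \tag{3.9}$$
Here $0\le m(x)\le L-u_v(x)$. If also $x\in U_v$, then $m(x)\le L-u_v(x)-\varepsilon$.

**Step 3** *The main estimate.* Fix $v$, and omit it from $\Gamma_v,\rho_v,u_v,p_v,S_v$. Let $x\in U_v$, $y\in H$, $z\in S(p(x))$ and $z'\in S(p(y))$. Put $g=[p(x)-p(y)]$. We show that
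$$N(|x-y|,|y-z|,|x-z'|)\ge g+k\varepsilon^2/72. \tag{3.10}$$

By Lemma 2.2(2), we may assume that the three distances are less than $M$. Then all four points are within $2M$ of $x$, and so within $6M$ of $V_v$. By (3.5), each of $z,z'$ is a row point or an end point. Write $s=u(x)$ and $\tau=u(y)$.

*Case 1: $|x-q_v|\le12M$.* All four points are within $14M$ of $q_v$, so $z$ and $z'$ are row points. Hence $\rho(x),\rho(y)<M$, and (3.8) applies to $x$ and $y$.

On the ball $|\xi-q_v|\le14M$, Lemma 3.2(1) gives
$$|u(\xi)-L\langle\xi-q_v,e_v\rangle|\le28M/R.$$
By (3.6), the three distances are therefore at least
$$|s-\tau|-56M/R,\qquad[\tau-\varphi(s)]-56M/R,\qquad[s-\varphi(\tau)]-56M/R.$$
Since $|s|\le12M$, Lemmas 3.1 and 2.2(1), together with (3.3), bound the left side of (3.10) below by $g+k\omega(12M)^2/72$. This suffices because $\omega(12M)\ge\varepsilon$.

*Case 2: $|x-q_v|>12M$.* The point $x$ is within $4M$ of some $\Gamma(t)$ with $|t|>8M$. We treat $t>0$; the other case follows by reversing the signs of $u$ and $p$.

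All four points are within $6M$ of $\Gamma(t)$, so they have positive $e_v$-coordinate by Lemma 3.2(1). On these points, $u$ is positive and 1-Lipschitz for $|\cdot|$. We obtain
$$|x-z'|\ge[s-p(y)],\qquad\text{and}\qquad|y-z|\ge[\tau-p(x)]\ \text{ if }\tau\le L. \tag{3.11}$$
For row points this is immediate from (3.6). For end points, use $(L-s)+[p-1]\ge[s-p]$ and the same inequality with $\tau$ in place of $s$. There are three subcases.

*(a) $\tau\le L$, and $z$ or $z'$ is a row point.* Then $\rho(x),\rho(y)<2M$. So (3.10) follows from (3.8), (3.11) and Lemma 3.1.

*(b) $\tau\le L$, and both $z$ and $z'$ are end points.* Then $s,\tau>L-M$, and (3.9) applies. Put $m=m(x)$ and $m'=m(y)$, so that $g=[m-m']$. As $\varphi$ and $\rho$ are 1-Lipschitz,
$$|x-y|\ge|m-m'|\ge g.$$
By (3.6),
$$|y-z|\ge L-\tau+[m]\ge m'+[m]\ge g,$$
$$|x-z'|\ge L-s+[m']\ge m+\varepsilon+[m']\ge g+\varepsilon.$$
Lemma 2.2(3) with $\lambda=\varepsilon^2$ gives (3.10).

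*(c) $\tau=L+\sigma$ with $\sigma>0$.* Here $p(y)=1$ and $s>L-M$. By (3.9), $g=[m(x)]\le L-s-\varepsilon$. Put $A=L-s-g\ge\varepsilon$. Then $|x-y|\ge g+A+\sigma$, and (3.11) gives
$$|x-z'|\ge[L-s]=[g+A]\ge(g-A)_+.$$
If $z$ is a row point, then $|y-z|\ge[L+\sigma-p(x)]\ge g-\sigma$. If $z$ is an end point, then $|y-z|\ge|\sigma-g|$. In either case $|y-z|^2\ge g^2-2g\sigma$. By Lemma 2.2(4), the sum of the three squared distances is at least
$$(g+A)^2+2g\sigma+(g^2-2g\sigma)+(g-A)_+^2\ge3g^2+\varepsilon^2.$$
Lemma 2.2(3) again gives (3.10).

**Step 4** *$T$ is $k$-hybrid.* Let $x,y\in H$. If neither point lies in any $U_v$, then $Tx=Ty$. Otherwise, take a shortest word $v$ such that $U_v$ contains one of them, say $x$.

Suppose first that $y\in U_w$ for another word $w$ of the same length. Then $|x-y|\ge L/2-8M\ge2M$, so $L\,N(\|x-y\|,0,0)\ge4$. Comparing both values with $W$ by (3.7) gives $L\mathcal H(Tx,Ty)\le2(1+\kappa)\le4$. Thus (1.1) holds.

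In every other case,
$$L\,\mathcal H\big(Ty,S_v(p_v(y))\big)\le2\kappa.$$
Indeed, the two sets coincide unless $y\in U_w$ for a longer word $w$. In that event $S_v(p_v(y))=W$, and (3.7) applied to $w$ gives the bound.

Put $g=[p_v(x)-p_v(y)]$. Then (3.7) yields $L\mathcal H(Tx,Ty)\le g+3\kappa$. Taking infima over $z,z'$ in (3.10), and using Lemma 2.2(1) and (3.4), we get
$$L\,N(\|x-y\|,d(y,Tx),d(x,Ty))\ge g+\frac{k\varepsilon^2}{72}-2\kappa\ge g+3\kappa.$$
This proves (1.1).

**Step 5** *$T$ has no fixed point.* If $x\in U_v$ and $x\in Tx$, then (3.10) with $y=z=z'=x$ gives $0\ge k\varepsilon^2/72$, which is false. If $x\notin\bigcup_vU_v$, then $Tx=W\subset\bigcup_vU_v$, so $x\notin Tx$. □

The values in this example are neither compact nor convex. When the values have both properties, a fixed point exists.

**Theorem 3.4** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space, and let $0\le k\le1$. Every $k$-hybrid mapping $T:C\to KC(C)$ has a fixed point.*

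*Proof* The case $k=1$ is contained in Theorem 3.6 below, so assume $k<1$.

**Step 1** *Finite-dimensional approximation.* Consider pairs $i=(\Delta,\eta)$, where $\Delta$ is the convex hull of a nonempty finite subset of $C$ and $\eta>0$. Direct these pairs by increasing $\Delta$ and decreasing $\eta$.

For each $i$, cover $\Delta$ by finitely many open balls of radius $\eta$ with centers $c_j\in\Delta$. Take a subordinate partition of unity $\{\lambda_j(\cdot)\}$ and points $w_j\in Tc_j$. Brouwer's theorem gives $x_i\in\Delta$ with
$$x_i=P_\Delta\bar w_i,\qquad\bar w_i=\sum_j\lambda_j(x_i)w_j.$$
Write $\lambda_j=\lambda_j(x_i)$. Then $\|c_j-x_i\|<\eta$ whenever $\lambda_j>0$.

**Step 2** *A convex function.* Take limits along an ultrafilter containing the tails of the directed set. For $y\in C$, define
$$G(y)=\lim_i\|x_i-y\|^2,\qquad\Phi(y)=\lim_i\sum_j\lambda_j\,d(y,Tc_j)^2,\qquad\Psi=(1-k)G+k\Phi.$$
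The function $G$ differs from $\|y\|^2$ by a continuous affine function. The function $\Phi$ is Lipschitz on $C$, and it is convex because the values of $T$ are convex. Thus $\Psi$ is continuous and strictly convex. By weak compactness, it has a unique minimizer $y\in C$.

**Step 3** *The minimizer is fixed.* Put $B=Ty$, let $v$ minimize $G$ on $B$, and set
$$h=\lim_i\sum_j\lambda_j\,\mathcal H(Tc_j,B)^2.$$
As $B$ is compact, $\lim_id(x_i,B)^2=G(v)$. Averaging (1.1) for the pairs $(c_j,y)$ and passing to the limit gives
$$(1+k)h\le\Psi(y)+kG(v). \tag{3.12}$$

Since $v\in B$, we have $\Phi(v)\le h$. We also have $G(v)\le h$. Indeed, nonexpansiveness of $P_\Delta$ gives
$$d(x_i,B)\le d(\bar w_i,B)+\max_{b\in B}d(b,\Delta),$$
and the last term tends to $0$ by compactness of $B$. Convexity of $B$ gives
$$d(\bar w_i,B)^2\le\sum_j\lambda_jd(w_j,B)^2\le\sum_j\lambda_j\mathcal H(Tc_j,B)^2.$$

Now (3.12) implies $h\le\Psi(y)$, and hence $\Psi(v)\le h\le\Psi(y)$. By uniqueness of the minimizer, $y=v\in Ty$. □

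For nonspreading mappings, both compactness and convexity of the values can be removed. Write $r(x)=d(x,Tx)$.

**Lemma 3.5** *Let $C$ be a closed convex set of finite diameter $\delta$ in a Banach space, and let $T:C\to CB(C)$ be nonspreading.*

(1) *Every orbit $x_0,x_1,\dots$ satisfies $r(x_n)\le\delta\,n^{-1/4}$ for $n\ge1$.*

(2) *$\mathcal H(Tx,Ty)\le d(y,Tx)+3r(x)$ for all $x,y\in C$.*

*Proof* (1) Put $c(i,j)=\mathcal H(Tx_i,Tx_j)^2$, so that $c(i,j)\le\delta^2$ and $c(i,i)=0$. Since $x_i\in Tx_{i-1}$ and $x_j\in Tx_{j-1}$, inequality (1.1) gives
$$c(i,j)\le\tfrac12c(i-1,j)+\tfrac12c(i,j-1)\qquad(i,j\ge1).$$
Apply this $n$ times, starting at $(n,n+1)$ and stopping on the diagonal. The difference $j-i$ performs a simple random walk from $1$. By the reflection principle, the walk stays positive for $n$ steps with probability $2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$. Hence
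$$r(x_{n+1})^2\le c(n,n+1)\le\delta^2(n+1)^{-1/2}.$$

(2) Put $h=\mathcal H(Tx,Ty)$ and $d=d(y,Tx)$. We may assume $h>d$. Since $d(x,Ty)\le h+r(x)$, inequality (1.1) gives $\sqrt2\,h\le\sqrt{h^2+d^2}+r(x)$. Therefore
$$r(x)\ge\frac{h^2-d^2}{\sqrt2\,h+\sqrt{h^2+d^2}}\ge\frac{h-d}{1+\sqrt2}.$$
□

**Theorem 3.6** *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex Banach space, and let $T:C\to CB(C)$ be nonspreading. There is a set $A\in CB(C)$ such that $Ty=A$ for every $y\in A$. In particular, $F(T)\neq\emptyset$.*

*Proof* We may assume that $\delta=\operatorname{diam}C>0$. Take $\gamma$ from Lemma 2.1 for a ball containing $C$ and $C-C$. Define
$$J(x)=\sup_{z\in Tx}\|z\|^2,\qquad\mu(\eta)=\inf\{J(x):r(x)\le\eta\},\qquad\mu=\lim_{\eta\downarrow0}\mu(\eta).$$
By Lemma 3.5(1), the infima are over nonempty sets. The limit exists by monotonicity and is finite. Choose $x_n$ with $r(x_n)\to0$ and $J(x_n)\to\mu$.

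We claim that $\{Tx_n\}$ is a Cauchy sequence for $\mathcal H$. Otherwise, it has two subsequences $\{A_n\}$ and $\{A_n'\}$ with $\mathcal H(A_n,A_n')\to h>0$. Below, the terms $o(1)$ tend to $0$ as $n\to\infty$, uniformly in the points chosen.

For $a\in A_n$, Lemma 3.5(2) gives
$$\mathcal H(A_n,A_n')\le\mathcal H(A_n,Ta)+\mathcal H(Ta,A_n')\le d(a,A_n')+o(1).$$
Thus
$$\|a-a'\|\ge h-o(1)\qquad(a\in A_n,\ a'\in A_n'). \tag{3.13}$$

Choose such a pair with $\|a-a'\|\le h+o(1)$, and let $y_0$ be its midpoint. Fix an integer $\ell\ge1$, and take an orbit $y_0,\dots,y_\ell$. By Lemma 3.5(2) and induction on $j\le\ell$, both $\mathcal H(Ty_j,A_n)$ and $\mathcal H(Ty_j,A_n')$ are at most $h/2+o(1)$. So every $z\in Ty_\ell$ is within $h/2+o(1)$ of some $b\in A_n$ and some $b'\in A_n'$.

Apply Lemma 2.1 to $z-b$ and $b'-z$. In view of (3.13), it gives
$$\|z-(b+b')/2\|=o(1).$$
Applying Lemma 2.1 to $b$ and $b'$ then gives $\|z\|^2\le\mu-\gamma(h)+o(1)$. Hence $J(y_\ell)\le\mu-\gamma(h)+o(1)$, while $r(y_\ell)\le\delta\ell^{-1/4}$ by Lemma 3.5(1). Letting $n\to\infty$, we obtain
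$$\mu(\delta\ell^{-1/4})\le\mu-\gamma(h)\qquad\text{for every }\ell.$$
This contradicts the definition of $\mu$ and proves the claim.

Let $A\in CB(C)$ be the limit of $\{Tx_n\}$. For $y\in A$, Lemma 3.5(2) gives
$$\mathcal H(Tx_n,Ty)\le d(y,Tx_n)+3r(x_n)\to0.$$
Therefore $Ty=A$. □

## 4 Applications

This section gives two consequences for iterative methods.

### 4.1 The demiclosedness principle

Recall that $I-T$ is demiclosed at $0$ if $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$. Cholamjiak and Cholamjiak (2016) proved this for hybrid mappings with compact values. Cholamjiak et al. (2018) use that result to obtain weak convergence. It does not extend to closed bounded values.

**Corollary 4.1** *On every infinite-dimensional real Hilbert space $H$, there is a hybrid mapping $T:H\to CB(H)$ with bounded range such that $I-T$ is not demiclosed at $0$.*

*Proof* Take the mapping constructed in Theorem 3.3 with $k=1/2$, before rescaling. For a word $v$ of length $n$, we have $q_v\in U_v$ and $p_v(q_v)=1$. Hence $Tq_v=W$ and $d(q_v,Tq_v)\le1/L_n$. The vertices along any branch of the tree are bounded, so they have a weak cluster point. This point is not fixed, because $F(T)=\emptyset$. □

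### 4.2 Iteration with arbitrary selections

The experiments of Cholamjiak et al. (2018) select points of the values at random. For a nonspreading mapping on a bounded set, Lemma 3.5(1) bounds the residual of every orbit, whatever the selections are. On a compact set, the values along the orbit also converge, without Condition (A).

**Corollary 4.2** *Let $C$ be a nonempty compact convex subset of a Banach space, and let $T:C\to CB(C)$ be nonspreading. For every orbit $\{x_n\}$, the sets $Tx_n$ converge in the Hausdorff metric to a subset of $F(T)$.*

*Proof* Let $p$ be a cluster point of the orbit. By Lemma 3.5,
$$\mathcal H(Tx_n,Tp)\le\|p-x_n\|+4r(x_n),$$
which tends to $0$ along a subsequence. Since $r(x_n)\to0$, it follows that $p\in Tp$. Lemma 3.5(2) now gives $Ty=Tp$ for every $y\in Tp$, so $Tp\subset F(T)$. It also gives
$$\mathcal H(Tx_{n+1},Tp)\le d(x_{n+1},Tp)\le\mathcal H(Tx_n,Tp).$$
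The sequence $\mathcal H(Tx_n,Tp)$ is nonincreasing and has a null subsequence, so it tends to $0$. □

## 5 Conclusion

The fixed point theorem for single-valued hybrid mappings does not extend to closed-valued mappings, even on the Hilbert ball. It does extend, on bounded closed convex subsets of a Hilbert space, to mappings with compact convex values. For nonspreading mappings on bounded closed convex subsets of a uniformly convex space, closed values suffice.

Three cases of (1.1) with $0<k<1$ are not settled here: arbitrary closed values when $k>1/2$, compact values that need not be convex, and closed convex values that need not be compact.
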